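# Staying Alone in Resource Sharing with an Adamant Player: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who bid for a divisible resource can save on their bids by forming coalitions, but the saving also benefits outsiders. Singhal and Kavitha modelled this with $n$ symmetric players who name their partners, and an adamant player who joins nobody. Coalitions share their utility equally, and a strategy profile is valued by the worst partition it can form. They showed that for $n>4$ every pure Nash equilibrium leaves all players alone. We give a short, self-contained proof of this theorem for every strength of the adamant player. It consists of one formula for the utility of a coalition, one counting lemma and one chain of inequalities. It needs no weak partitions, no separate treatment of profiles with several partitions, and no case analysis on the strength. The same argument identifies the equilibrium partitions for $n\le4$, and shows that the price of anarchy lies between $n/4$ and $n$ for $n>4$.

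## I. Introduction

In Kelly's mechanism [1], a resource is divided in proportion to the bids placed on it. Bidders who act together compete less, but a bidder who stays outside gains from this and shares with nobody. The worth of a coalition thus depends on how the other players are grouped, and the game is in partition form. Stability against a member who leaves to stand alone is a classical test in such games (e.g., [2]). Secession in rent-seeking contests is studied in [3].

Singhal and Kavitha [4] considered this question in the presence of an adamant player, combining the resource sharing game of [5] with the partner-naming game of [6]. Their main result is that, with more than four symmetric players, the only partition formed at a pure Nash equilibrium is the one in which everybody is alone.

The proof in [4] has two branches. Profiles that form a unique partition are handled through *weak partitions*. This takes a splitting lemma, a comparison of utilities in three regimes of the adamant player's strength, and a check of three ranges of coalition sizes. Profiles that form several partitions are excluded by a second pass through the three regimes. The utilities themselves are imported from [5].

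We prove the same theorem with three simplifications.

i) The utility of each of $k$ coalitions is written as $1/w_k^2$, where $w_k$ is the maximum of two affine functions. The argument uses only $w_k\le w_{k+1}\le(1+1/k)w_k$, so the regimes disappear.

ii) One counting lemma covers all profiles, whether they form one partition or many. The branch on weak partitions is then unnecessary.

iii) The leaving player is taken from a largest coalition. Its size $m$ then satisfies both $m\le(1+1/k)^2$ and $n\le mk$, which replaces the check of size ranges.

Several ingredients are due to others. Testing the deviation to being alone on a partition with the most coalitions is the idea of [4, Theorem 2]. The bound in our counting lemma is also used there, with a brief appeal to a lemma that assumes a unique partition. In graph terms, the bound is the known fact that deleting a vertex does not increase the achromatic number [7]. The utilities are derived by the standard share-function method for contests [8]. We prove everything that we use. Our comparison is with the proof in [4]; its authors return to the model in [9], whose proofs we have not examined.

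## II. Problem Description and Background

Let $N_C=\{1,\dots,n\}$, with $n\ge2$, be the set of players willing to cooperate (*C-players*), and let $0$ denote the adamant player. Each C-player has influence factor $\lambda_i=\lambda>0$. The adamant player has $\lambda_0=\eta\lambda$ with $\eta\ge0$, and is absent if $\eta=0$.

Given a cost factor $\gamma>0$ and a cap $\hat a>n/\gamma$, player $i$ bids $a_i\in[0,\hat a]$ and receives

$$
\varphi_i=\frac{\lambda_i a_i}{\sum_{j=0}^n\lambda_j a_j}-\gamma a_i. \tag{1}
$$

The fraction is taken to be zero if its denominator vanishes.

Suppose $N_C$ is partitioned into coalitions $S_1,\dots,S_k$, and each coalition chooses its members' bids to maximize the sum of their utilities. This defines a *resource sharing game* (RSG) among the $k$ coalitions and player $0$. We omit $\{0\}$ from partitions, so $|\mathcal P|=k$ counts only the coalitions of C-players. Throughout, Nash equilibrium (NE) means pure Nash equilibrium.

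## III. The Coalition Formation Game

### A. Partitions formed by a strategy profile

A strategy of C-player $i$ is a set $x_i\subseteq N_C$ containing $i$. Call $S\subseteq N_C$ *admissible* under the profile $x=(x_1,\dots,x_n)$ if $j\in x_i$ for all $i,j\in S$.

The profile *forms* the partition $\mathcal P$, written $x\to\mathcal P$, if all coalitions of $\mathcal P$ are admissible and no strictly coarser partition has this property. Subsets of admissible sets are admissible, so the second condition says that no two coalitions of $\mathcal P$ have an admissible union.

Hence, from any partition into admissible sets, performing admissible mergers for as long as possible leads to a partition formed by $x$. In particular, every profile forms at least one partition. It may form several.

### B. Utilities of coalitions

Define

$$
w_k:=\max\{k,\;1+k\eta\}.
$$

Both $k$ and $1+k\eta$ are nondecreasing in $k$, and grow by a factor of at most $1+1/k$ in one step. Therefore

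$$
w_k\le w_{k+1}\le\Big(1+\frac1k\Big)w_k. \tag{2}
$$

**Theorem 1 [Utilities of coalitions].** *Let $\eta>0$ or $k\ge2$. The RSG with $k$ coalitions has an NE, and at every NE each coalition receives $1/w_k^2$. The adamant player receives $(1-k/w_k)^2$, which is positive exactly when $\eta>(k-1)/k$.*

**Proof:** See Appendix A. ∎

These are the utilities of [4, Theorem 1]. In the remaining case, $\eta=0$ and $k=1$, the coalition has no opponent. As in [4], it is assigned the value $1=1/w_1^2$, which is the supremum of its utility.

### C. Utility of a player

By symmetry, the Shapley value within a coalition divides its worth equally. A player evaluates a profile by the worst partition that the profile forms. Writing $\mathcal P(i)$ for the coalition of $\mathcal P$ that contains $i$, we have

$$
U_i(x)=\min_{\mathcal P:\,x\to\mathcal P}\ \frac{1}{|\mathcal P(i)|\,w_{|\mathcal P|}^2}. \tag{3}
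$$

This completes the description of the game of [4]. An *NE-partition* is a partition formed by some NE of this game. We write ALC for the partition into singletons and GC for $\{N_C\}$. When the adamant player receives zero at ALC, [4] denotes this partition by ALC$^o$.

## IV. Initial Analysis: A Unilateral Deviation

The only deviation needed for the main theorem is the one to being alone. It raises the largest possible number of coalitions by at most one.

**Lemma 1 [Leaving].** *Suppose every partition formed by $x$ has at most $k$ coalitions. Let $i\in N_C$ and $x'=(\{i\},x_{-i})$. Then every partition formed by $x'$ contains $\{i\}$ and has at most $k+1$ coalitions. Consequently, $U_i(x')\ge1/w_{k+1}^2$.*

**Proof:** See Appendix B. ∎

**Remark:** Join two players by an edge when they do not both name each other. The partitions formed by $x$ are then the complete colourings of this graph, and their largest size is its achromatic number. This is the connection with [7].

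## V. Large Number of Players, $n>4$

The following is the main result of [4] (Theorem 2 and Corollary 2 there).

**Theorem 2 [All alone at NE].** *Let $n>4$ and $\eta\ge0$. An NE exists, and every NE forms ALC and no other partition. In particular, no profile that forms multiple partitions is an NE. The adamant player receives positive utility at this partition if $\eta>(n-1)/n$; otherwise the partition is ALC$^o$.*

**Proof:** See Appendix A. ∎

By leaving a coalition of size $m$, a player stops sharing with $m-1$ partners and creates at most one more competitor. By (2), the extra competitor divides the worth of a coalition by at most $(1+1/k)^2$. The proof compares these two factors.

### A. Price of Anarchy

The price of anarchy $P_{oA}$ is the maximum of $\sum_{i\in N_C}U_i(x)$ over all profiles, divided by its minimum over all NE.

**Corollary 1 [Price of anarchy].** *For $n>4$ and $\eta\ge0$,*

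$$
P_{oA}=\frac{w_n^2}{n}\max\Big\{\frac1{w_1^2},\frac2{w_2^2}\Big\},
\qquad\text{and}\qquad \frac n4\le P_{oA}\le n.
$$

**Proof:** See Appendix A. ∎

The formula combines the five parameter ranges tabulated in [4]. Without the adamant player we have $w_k=k$, and it gives $P_{oA}=n$.

## VI. Small Number of Players, $n\le4$

For small $n$, [4] computes best responses directly. The inequality behind Theorem 2 gives a single criterion instead.

**Corollary 2 [NE-partitions].** *Let $n\ge2$ and $\eta\ge0$. A partition with $k$ coalitions, the largest of size $m$, is an NE-partition if and only if $m=1$ or $\sqrt m\,w_k\le w_{k+1}$.*

**Proof:** See Appendix A. ∎

By (2), the only candidates with $m\ge2$ are $k=1$ with $m\le4$, and $k=m=2$. Solving the inequality in these cases gives all NE-partitions other than ALC.

| $n$ | Coalition sizes | NE-partition exactly when |
|---|---|---|
| 2 | 2 | $\eta\le\sqrt2-1$ or $\eta\ge1/\sqrt2$ |
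| 3 | 3 | $\eta\le2/\sqrt3-1$ or $\eta\ge1+\sqrt3$ |
| 3 | 2, 1 | $\eta\le(3\sqrt2-2)/4$ or $\eta\ge1+\sqrt2$ |
| 4 | 2, 2 | $\eta\le(3\sqrt2-2)/4$ or $\eta\ge1+\sqrt2$ |
| 4 | 4 | $\eta=0$ |

In particular, the hypothesis $n>4$ in Theorem 2 cannot be relaxed to $n\ge4$.

## VII. Conclusions

For symmetric players, the failure of cooperation at $n>4$ follows from two facts. A player who leaves adds at most one to the largest possible number of coalitions, and one more coalition lowers the worth of each by a factor of at most $(1+1/k)^2$. The adamant player enters only through the sequence $w_k$. The same proof therefore applies to any game with utilities (3) and a positive sequence satisfying (2).

## Appendix A

**Proof of Theorem 1:** First let $\eta>0$. Put $b_0=\eta a_0$ and $c_0=\gamma/\eta$. For $1\le j\le k$, put $b_j=\sum_{i\in S_j}a_i$ and $c_j=\gamma$. With $B=\sum_{j=0}^k b_j$ and shares $s_j=b_j/B$, contestant $j$ receives $s_j-c_jb_j$. The cap on $b_j$ exceeds $1/c_j$, and any bid above $1/c_j$ is worse than bidding zero. We may therefore ignore the caps.

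At an NE at least two bids are positive. Indeed, a sole positive bidder gains by halving its bid, and a small bid is profitable when nobody bids.

When at least two bids are positive, the utility of each contestant $j$ is concave in $b_j$, with derivative $(1-s_j)/B-c_j$. Such a profile is thus an NE if and only if

$$
s_j=\max\{0,\;1-c_jB\}\quad\text{for all } j. \tag{4}
$$

So the $k$ coalitions have a common share $s$. It is positive because two bids are positive, and hence $\gamma B=1-s$. Since $s_0=1-ks$, condition (4) for $j=0$ becomes

$$
ks=\min\{1,\;(1-s)/\eta\}.
$$

The unique solution is $s=\min\{1/k,\,1/(1+k\eta)\}=1/w_k$.

Conversely, this $s$ lies in $(0,1)$. Taking $B=(1-s)/\gamma$, $b_0=(1-ks)B$ and $b_j=sB$ for $j\ge1$ gives a profile that has at least two positive bids and satisfies (4). So an NE exists.

By (4), contestant $j$ receives $s_j(1-c_jB)=s_j^2$. This equals $1/w_k^2$ for a coalition and $(1-k/w_k)^2$ for player $0$. The latter is positive exactly when $1+k\eta>k$.

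If $\eta=0$ and $k\ge2$, omit contestant $0$. The same argument applies, with $ks=1$ as the equation for $s$. ∎

**Proof of Theorem 2:** The profile with $x_i=\{i\}$ for all $i$ is an NE, because no single player can make a pair admissible.

Now let $x$ be any NE. Among the partitions formed by $x$, choose $\mathcal P$ with the largest number $k$ of coalitions. Let $m$ be the size of its largest coalition, and let $i$ be a member of that coalition. Lemma 1, the NE property and (3) give, in this order,

$$
\frac1{w_{k+1}^2}\le U_i(\{i\},x_{-i})\le U_i(x)\le\frac1{m\,w_k^2}.
$$

Hence, by (2),

$$
m\le\frac{w_{k+1}^2}{w_k^2}\le\Big(1+\frac1k\Big)^2. \tag{5}
$$

If $m\ge2$, then $k\le2$ because $(4/3)^2<2$. But then

$$
n\le mk\le k+2+\frac1k<5,
$$

contrary to $n>4$. So $m=1$, that is, $x$ forms ALC. No pair of players is then admissible, and $x$ forms no other partition. The statement about the adamant player is Theorem 1 with $k=n$. ∎

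**Proof of Corollary 1:** By (3), $\sum_iU_i(x)\le k/w_k^2$ whenever $x$ forms a partition with $k$ coalitions. Equality holds if each player names exactly its own coalition, since that profile forms only this partition. The social optimum is thus $\max_{1\le k\le n}k/w_k^2$.

This maximum is attained at $k=1$ or $k=2$. To see this, let $k\ge2$. If $\eta\le1/2$, then $k/w_k^2\le1/k\le1/2=2/w_2^2$. If $\eta>1/2$, then

$$
\frac{k}{w_k^2}\le\frac{k}{(1+k\eta)^2}\le\frac2{(1+2\eta)^2}=\frac2{w_2^2},
$$

because $t/(1+t\eta)^2$ decreases for $t\ge1/\eta$.

By Theorem 2, every NE has total utility $n/w_n^2$, which proves the formula. The upper bound follows from $w_n/n\le w_2/2\le w_1$, a consequence of (2). The lower bound follows from $w_n\ge n\max\{1,\eta\}\ge nw_1/2$. ∎

**Proof of Corollary 2:** ALC is an NE-partition for every $n$, by the first sentence of the proof of Theorem 2. So let $\mathcal P$ be a partition with $m\ge2$. Note that the derivation of (5) did not use $n>4$.

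Suppose an NE $x$ forms $\mathcal P$. Some pair is admissible, so $x$ does not form ALC. Applying (5) to a formed partition with the most coalitions shows that every formed partition has at most two coalitions. Also, a profile that forms GC forms nothing else. Hence all partitions formed by $x$ have the same number of coalitions, and (5) applies to $\mathcal P$ itself.

Conversely, suppose $mw_k^2\le w_{k+1}^2$, and let $x_i=\mathcal P(i)$ for all $i$. After a deviation by player $i$, every admissible set still lies inside a coalition of $\mathcal P$. If $\mathcal P(i)$ remains admissible, then $\mathcal P$ is still the only partition formed. Otherwise every formed partition has at least $k+1$ coalitions, and $i$ receives at most

$$
\frac1{w_{k+1}^2}\le\frac1{m\,w_k^2}\le U_i(x).
$$

So $x$ is an NE. ∎

## Appendix B

**Proof of Lemma 1:** Let $x'\to\mathcal Q$. Then $\{i\}\in\mathcal Q$, because $i$ names nobody else. A set that avoids $i$ is admissible under $x$ if and only if it is admissible under $x'$. Thus, under $x$, all coalitions of $\mathcal Q$ are admissible, and no two coalitions other than $\{i\}$ have an admissible union.

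Starting from $\mathcal Q$, perform mergers that are admissible under $x$ for as long as possible. The resulting partition is formed by $x$, and the $|\mathcal Q|-1$ coalitions other than $\{i\}$ lie in distinct coalitions of it. Hence $|\mathcal Q|-1\le k$. The bound on $U_i(x')$ follows from (3), since $w_k$ is nondecreasing in $k$. ∎

## References

[1] F. Kelly, "Charging and rate control for elastic traffic," *European Transactions on Telecommunications*, vol. 8, pp. 33–37, 1997.

[2] S.-S. Yi, "Stable coalition structures with externalities," *Games and Economic Behavior*, vol. 20, pp. 201–237, 1997.

[3] F. Bloch, S. Sánchez-Pagés and R. Soubeyran, "When does universal peace prevail? Secession and group formation in conflict," *Economics of Governance*, vol. 7, pp. 3–29, 2006.

[4] S. Singhal and V. Kavitha, "Cooperative resource sharing with adamant player," arXiv preprint, December 2020.

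[5] R. Dhounchak, V. Kavitha and Y. Hayel, "To participate or not in a coalition in adversarial games," in *Network Games, Control, and Optimization*, Birkhäuser, 2019.

[6] S. Nevrekar, "A theory of coalition formation in constant sum games," 2015.

[7] D. Geller and H. Kronk, "Further results on the achromatic number," *Fundamenta Mathematicae*, vol. 85, pp. 285–290, 1974.

[8] R. Cornes and R. Hartley, "Asymmetric contests with general technologies," *Economic Theory*, vol. 26, pp. 923–946, 2005.

[9] S. Singhal and V. Kavitha, "Coalition formation resource sharing games in networks," *IFIP Performance*, 2021.
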